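# On Convergence of Emphatic Temporal-Difference Learning for Many Target Policies at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the emphatic temporal-difference algorithms ETD(λ) and ELSTD(λ), run on a single trajectory for every target policy in a class $\Pi$. They are known to converge almost surely for each fixed policy. We determine when this extends to the whole class. Let $\log\sigma(\Pi)$ be the asymptotic minimax regret per round of $\Pi$ under logarithmic loss. Convergence is uniform on $\Pi$ in every countable-state problem with discount factor $\gamma$ if and only if $\gamma\sigma(\Pi)<1$. For closed $\Pi$, one null set serves all policies in every such problem if and only if $\Pi$ is a countable union of classes satisfying this inequality. For deterministic policies and $\gamma\ge1/2$, the two conditions become finite Littlestone dimension and countability. Even threshold policies violate them: ETD(λ) can fail on a set of thresholds of Hausdorff dimension $\log_2(2\gamma)$, and this dimension is the largest possible.

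## 1. Introduction

We consider off-policy evaluation with linear function approximation in discounted Markov decision processes (MDPs). Sutton, Mahmood, and White (2016) introduced emphatic TD learning for this problem. Yu (2015) proved that ETD(λ) and its least-squares version, ELSTD(λ), converge almost surely in finite MDPs. Yu (2016) treated larger stepsizes for constrained algorithms, and Liu, Chen, and Zhang (2025) simplified the almost sure analysis.

Yu (2015) motivates the subject by the possibility of evaluating many target policies from one stream of experience. The theorems just cited, however, fix one target policy in advance, and their null sets depend on it. They therefore do not cover a policy selected from a continuum after the data have been seen.

The purpose of this paper is to find how far the convergence theorems extend in this direction. The answer involves a number $\sigma(\Pi)$ between $1$ and the number of actions. We show the following (Theorems 2.1–2.5).

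1. Both algorithms converge uniformly on $\Pi$ in all countable-state problems exactly when $\gamma\sigma(\Pi)<1$.
2. A closed class admits a common null set in all such problems exactly when it is a countable union of classes with $\gamma\sigma<1$. Otherwise there is a problem in which almost every trajectory makes both algorithms diverge for uncountably many policies.
3. In a finite MDP a common null set always exists, but the time needed for uniform accuracy can be exponential in the number of states.
4. For threshold policies, the largest possible Hausdorff dimension of the exceptional set is $\max\{0,\log_2(2\gamma)\}$.

The counterexamples use a single constant feature and hold for every λ.

Regarding earlier work on policy classes, Kearns, Mansour, and Ng (1999) proved uniform finite-horizon estimates in terms of the VC dimension, and we borrow their trajectory trees. Yin, Bai, and Wang (2021) proved uniform bounds for tabular model-based evaluation. For emphatic traces the VC dimension turns out to be insufficient. The relevant quantity is the contextual Shtarkov sum of Liu, Attias, and Roy (2024), which for deterministic policies is closely related to the spanning capacity of Jia et al. (2023). Our counterexamples use the normalized maximum likelihood distribution of Shtarkov (1987) as a behavior policy. The difference between items 1 and 2 parallels that between finite and infinite Littlestone trees in Bousquet et al. (2021).

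Section 2 states the problem and the results. Section 3 proves convergence, and Section 4 proves divergence. Appendices A and B contain two technical proofs and the analysis of threshold policies.

## 2. Emphatic TD Algorithms for a Class of Target Policies

### 2.1 The Evaluation Problem

Fix a finite action set $\mathcal A$ and a countable observation set $\mathcal X$. A *target policy* $\pi$ assigns a distribution $\pi(\cdot\mid x)$ on $\mathcal A$ to each $x\in\mathcal X$. Under pointwise convergence, the policies form a compact metrizable space. A *class* $\Pi$ is a nonempty set of policies.

A *problem* consists of:

- an MDP with a countable state space $\mathcal S$, transition probabilities $p(s'\mid s,a)$, and an observation map $x:\mathcal S\to\mathcal X$;
- a behavior policy $\pi^o(a\mid s)$, which generates the trajectory $(S_t,A_t,R_t)$;
- discount and trace functions $\gamma(\cdot),\lambda(\cdot):\mathcal S\to[0,1]$, interests $i:\mathcal S\to\mathbb R_+$, and features $\phi:\mathcal S\to\mathbb R^n$.

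**Assumption 2.1 (Conditions on the problem).**

(i) The policy $\pi^o$ induces an irreducible, positive recurrent chain, with invariant distribution $d$. Moreover, $\pi^o(a\mid s)>0$ whenever $\pi(a\mid x(s))>0$ for some $\pi\in\Pi$.

(ii) The functions $\phi$, $i$ and $\mathbb E[\,|R_t|\mid S_t,A_t,S_{t+1}]$ are bounded.

(iii) The matrix $\sum_s d(s)i(s)\phi(s)\phi(s)^\top$ is positive definite.

For a constant $\gamma\in(0,1)$, a *$\gamma$-problem* is one that satisfies Assumption 2.1 and has $\gamma(s)\le\gamma$ for all $s$.

### 2.2 Algorithms

Put $\rho^\pi(s,a)=\pi(a\mid x(s))/\pi^o(a\mid s)$, with $0/0=0$. Write $\rho_t,\gamma_t,\lambda_t,\phi_t$ for the values at time $t$. We omit the superscript $\pi$ when it is clear. The traces are

$$F_t=\gamma_t\rho_{t-1}F_{t-1}+i(S_t),\qquad M_t=\lambda_ti(S_t)+(1-\lambda_t)F_t,\qquad e_t=\lambda_t\gamma_t\rho_{t-1}e_{t-1}+M_t\phi_t .$$

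Let $H_t=e_t\rho_t(\gamma_{t+1}\phi_{t+1}-\phi_t)^\top$ and $g_t=e_t\rho_tR_t$. The iterates of ETD(λ) and ELSTD(λ) are, respectively,

$$\theta_{t+1}=\theta_t+\alpha_t(H_t\theta_t+g_t),\qquad \hat\theta_t=-\Big(\sum_{j<t}H_j\Big)^{-1}\sum_{j<t}g_j ,$$

the latter when the inverse exists. All policies share the trajectory and the initial condition $(e_0,F_0,\theta_0)$. The desired limit is $\theta^*_\pi=-C_\pi^{-1}b_\pi$, where $(C_\pi,b_\pi)$ is the stationary mean of $(H_t,g_t)$.

**Assumption 2.2 (Stepsizes).** The sequence $\{\alpha_t\}$ is deterministic, positive and eventually nonincreasing, with $\sum_t\alpha_t=\infty$ and $\alpha_t=O(1/t)$.

This assumption is in force throughout. It includes all the stepsizes of Yu (2015, Theorem 2.2).

We say that ETD(λ) converges *simultaneously* on $\Pi$ if, with probability one, $\theta_t^\pi\to\theta^*_\pi$ for all $\pi\in\Pi$. It converges *uniformly* on $\Pi$ if $\sup_{\pi\in\Pi}|\theta_t^\pi-\theta^*_\pi|\to0$ almost surely (a.s.). The same terms apply to ELSTD(λ).

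### 2.3 The Growth Rate of a Class

A *tree* of depth $k$ is a map $z$ from action strings of length less than $k$ to $\mathcal X$. For $\mathbf a\in\mathcal A^k$, let

$$P^z_\pi(\mathbf a)=\prod_{j=0}^{k-1}\pi\big(a_j\mid z(a_0\cdots a_{j-1})\big),\qquad Z_k(\Pi)=\sup_z\sum_{\mathbf a\in\mathcal A^k}\sup_{\pi\in\Pi}P_\pi^z(\mathbf a).$$

Liu, Attias, and Roy (2024) proved that $\log Z_k(\Pi)$ is the minimax regret of $\Pi$ in $k$ rounds of prediction under logarithmic loss. We use only the definition.

Splitting a tree at depth $k$ gives $Z_{k+l}\le Z_kZ_l$. Hence

$$\sigma(\Pi):=\lim_{k\to\infty}Z_k(\Pi)^{1/k}=\inf_kZ_k(\Pi)^{1/k}\in[1,|\mathcal A|].$$

Given $\gamma$, call $\Pi$ *subcritical* if $\gamma\sigma(\Pi)<1$. Singletons are subcritical, and so are subclasses of subcritical classes.

### 2.4 Convergence and Divergence Results

Call a $\gamma$-problem *scalar* if $\gamma(\cdot)\equiv\gamma$, $\phi\equiv i\equiv1$, $|R_t|\le1$, and $\theta^*_\pi=0$ for all $\pi$. Such problems are run from a specified initial state with $e_0=F_0=1$. The function $\lambda(\cdot)$ and the value $\theta_0$ are arbitrary. Each counterexample in Theorems 2.1–2.3 serves for all stepsize sequences satisfying Assumption 2.2.

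**Theorem 2.1 (Uniform convergence).** Let $\gamma\in(0,1)$.

(i) If $\gamma\sigma(\Pi)<1$, both algorithms converge uniformly on $\Pi$ in every $\gamma$-problem, from any initial condition.

(ii) If $\gamma\sigma(\Pi)\ge1$, there is a scalar problem in which, a.s., uniform convergence fails for both algorithms.

**Theorem 2.2 (Simultaneous convergence).** Let $\gamma\in(0,1)$.

(i) If $\Pi$ is a countable union of subcritical classes, both algorithms converge simultaneously on $\Pi$ in every $\gamma$-problem.

(ii) Suppose $\Pi$ is closed and is not such a union. Then there are a nonempty perfect set $K\subset\Pi$ and a scalar problem in which, a.s., both $\{\theta_t^\pi\}$ and $\{\hat\theta_t^\pi\}$ diverge for all $\pi$ in a dense $G_\delta$ subset of $K$.

The threshold does not move if one assumes bounded importance ratios, fast mixing and exact representability. Call a scalar problem *regular* if $\pi^o$ is bounded away from zero, the behavior chain is uniformly ergodic, and the rewards are independent fair signs. Every value function in such a problem is zero.

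**Theorem 2.3 (Divergence in regular problems).**

(i) If $\gamma\sigma(\Pi)>1$, the problem in Theorem 2.1(ii) can be chosen regular.

(ii) Let $K$ be a closed class with $\inf_U\gamma\sigma(U)>1$, where $U$ ranges over its nonempty relatively open subsets. Then there is a regular problem in which, a.s., $\sup_t|\theta_t^\pi|=\infty$ and $\hat\theta_t^\pi\not\to0$ for all $\pi$ in a dense $G_\delta$ subset of $K$.

For deterministic policies the criteria are combinatorial. Consider a complete $m$-ary tree whose internal nodes carry observations, and whose edges out of each node carry $m$ distinct actions. The class *shatters* this tree if every root-to-leaf path agrees with some policy in the class. The supremum of the depths of shattered binary trees is the Littlestone dimension (Littlestone, 1988).

**Corollary 2.1 (Deterministic policies).** Let $\Pi$ consist of deterministic policies. Then $\sigma(\Pi)$ is the largest $m$ such that $\Pi$ shatters $m$-ary trees of every depth. For $\gamma\in[1/2,1)$ and either algorithm:

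(i) convergence is uniform on $\Pi$ in all $\gamma$-problems if and only if $\Pi$ has finite Littlestone dimension;

(ii) for closed $\Pi$, convergence is simultaneous in all $\gamma$-problems if and only if $\Pi$ is countable.

In this range, then, no closed class of deterministic policies admits more than a countable union of null sets already gives.

Infinite state spaces are necessary for these counterexamples. The next theorem covers the setting of Yu (2015), where $\gamma(s)=1$ is allowed. Let $P_\pi$ be the transition matrix of $\pi$, and put $\Gamma=\operatorname{diag}(\gamma(s))$.

**Theorem 2.4 (Finite spaces).** Let $\mathcal S=\mathcal X$ be finite, with $x(s)=s$. Let $\pi^o$ induce an irreducible chain, and let Assumption 2.1(ii) hold. Let $\Pi_0$ be the set of all policies $\pi$ that use only actions taken by $\pi^o$ and for which $I-P_\pi\Gamma$ and $C_\pi$ are nonsingular. Then both algorithms converge simultaneously on $\Pi_0$, and uniformly on its compact subsets.

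Finally, take $\mathcal A=\{0,1\}$ and $\mathcal X=\mathbb Q\cap[0,1]$. For $u\in[0,1]$, let $\pi_u$ choose action $1$ exactly when $x\le u$. This class has VC dimension one and $\sigma=2$. Let $\mathcal E$ be the random set of $u$ for which $\theta_t^{\pi_u}\not\to\theta^*_{\pi_u}$.

**Theorem 2.5 (Exceptional thresholds).**

(i) In every $\gamma$-problem with bounded rewards and $\inf\pi^o>0$, a.s. $\dim_H\mathcal E\le\max\{0,\log_2(2\gamma)\}$. The same bound holds for ELSTD(λ).

(ii) For $\gamma>1/2$ and $\alpha_t=c_1/(c_2+t)$ with $c_1,c_2>0$, there is a scalar problem with uniform $\pi^o$ and zero value functions in which $\dim_H\mathcal E=\log_2(2\gamma)$ a.s.

**Remark 2.1 (On softmax and greedy policies).** Suppose the action probabilities are uniformly Lipschitz in a parameter that ranges over a bounded subset of $\mathbb R^q$. A grid of mesh $1/k$ gives $Z_k=O(k^q)$, so $\sigma=1$. Linear softmax policies with bounded inputs therefore converge simultaneously for every $\gamma<1$.

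In contrast, $\epsilon$-greedy threshold policies have $\sigma=2-\epsilon$. Indeed, every path has probability at most $(1-\epsilon/2)^k$, and the binary search tree attains this bound on all paths.

**Remark 2.2 (On the time needed in finite spaces).** Consider a scalar problem on a deterministic cycle of $N$ states. There are two actions, which do not affect the transitions. Let $\pi^o$ be uniform, the rewards be fair signs, $\gamma>1/2$, and $\alpha_t=1/(t+1)$.

For a deterministic $\pi$, the ratios $\rho_t$ are independent and uniform on $\{0,2\}$. So the law of $\{\theta_t^\pi\}$ depends on neither $\pi$ nor $N$. Yet for each $t\ge N-1$, some policy agrees with the last $N$ actions and has $\rho_tF_t\ge(2\gamma)^N$. By (4.1) below,

$$\max_\pi\max\{|\theta_t^\pi|,|\theta^\pi_{t+1}|\}\ge\tfrac12\qquad\text{whenever } N\le t+1\le\tfrac12(2\gamma)^N .$$

**Remark 2.3 (On the scope of the lower bounds).** The lower bounds concern these two algorithms and are not information-theoretic. The proof of Proposition 3.1 shows that traces truncated at a fixed lag have uniformly convergent averages on every class. Thus truncation and restarting (Zhang and Whiteson, 2022; Guan, Xu, and Liang, 2022) have a role beyond reducing variance.

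## 3. Convergence Analysis

Below, $L$ denotes a finite constant that may change from line to line. We write $\mathcal F_t$ for the history up to and including $S_t$.

### 3.1 An Envelope for the Traces

**Lemma 3.1.** For any nonnegative function $f$ and any distribution of $S_0$,

$$\mathbb E\left[\frac{f\big(x(S_0),A_0,\dots,x(S_{k-1}),A_{k-1}\big)}{\prod_{j<k}\pi^o(A_j\mid S_j)}\right]\le\sup_z\sum_{\mathbf a\in\mathcal A^k}f\big(z(\emptyset),a_0,\dots,z(a_0\cdots a_{k-2}),a_{k-1}\big).$$

In particular, $\mathbb E[\sup_{\pi\in\Pi}\rho_0\cdots\rho_{k-1}]\le Z_k(\Pi)$.

*Proof.* Realize $S_{j+1}$ as a function of $(S_j,A_j)$ and an independent uniform variable. Condition on $S_0$ and on all these variables. The states are then functions of the preceding actions, so their observations form a tree. An action string has conditional probability $\prod_j\pi^o(a_j\mid s_j)$, which cancels the denominator. ∎

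A *window* of lag $k$ is a string $\omega=(s_0,a_0,\dots,s_k,a_k)$. Define

$$\ell^\pi(\omega)=\rho^\pi(s_0,a_0)\prod_{j=1}^k\gamma(s_j)\rho^\pi(s_j,a_j),\qquad\bar\ell(\omega)=\sup_{\pi\in\Pi}\ell^\pi(\omega).$$

Define also a vector $\psi(\omega)$ recursively. For lag zero it equals $i(s_0)\phi(s_0)$. Appending $(s,a)$ changes it to $\lambda(s)\psi(\omega)+(1-\lambda(s))i(s_0)\phi(s)$. Thus $\psi$ is bounded and does not depend on $\pi$.

Let $\omega_{t,k}=(S_{t-k},A_{t-k},\dots,S_t,A_t)$, and let $y_t=(\gamma_{t+1}\phi_{t+1}-\phi_t,\,R_t)\in\mathbb R^{n+1}$. Induction on $t$ gives

$$h_t^\pi:=(H_t,g_t)=\sum_{k=0}^t\ell^\pi(\omega_{t,k})\,\psi(\omega_{t,k})\,y_t^\top. \tag{3.1}$$

In the term $k=t$, the quantities $i(S_0)\phi(S_0)$ and $i(S_0)$ are to be replaced by $e_0$ and $F_0$. The modified vector $\psi$ is still bounded.

We use the following condition on the two-sided stationary process:

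$$\mathbb E[\bar\ell(\omega_{0,k})]\le L\kappa^k\quad\text{for some }\kappa<1\text{ and all }k. \tag{3.2}$$

**Proposition 3.1.** Under Assumption 2.1(i)–(ii) and (3.2), the means $(C_\pi,b_\pi)$ are bounded on $\Pi$, and a.s. the following hold:

(a) $\sup_{\pi\in\Pi}\big\|\frac1t\sum_{j<t}h_j^\pi-(C_\pi,b_\pi)\big\|\to0$;

(b) there are numbers $B_t\ge\sup_{\pi\in\Pi}\|h_t^\pi\|$ whose averages converge to a finite limit.

*Proof.* Since $d(s)>0$ for every $s$, it suffices to consider the stationary process, which is ergodic. Let $\tilde h_t^\pi$ be the sum (3.1) extended over all $k\ge0$, with no modified term. Its mean is $(C_\pi,b_\pi)$. We have

$$\sup_\pi\|h_t^\pi-\tilde h_t^\pi\|\le L|y_t|\sum_{k\ge t}\bar\ell(\omega_{t,k}).$$

By (3.2), the right side has summable expectations, so it is a.s. summable over $t$. It is therefore enough to treat $\tilde h$.

For a window $\omega$ of lag $k$, put $V_t(\omega)=\bar\ell(\omega)\psi(\omega)y_t^\top\mathbf 1\{\omega_{t,k}=\omega\}$. There are countably many windows, and $\mathbb E\sum_\omega\|V_0(\omega)\|<\infty$. Also

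$$\tilde h_t^\pi=\sum_\omega c^\pi(\omega)V_t(\omega)$$

with deterministic coefficients $c^\pi(\omega)\in[0,1]$.

Fix a finite set $\mathcal W$ of windows. Apply the ergodic theorem to $V_t(\omega)$ for each $\omega\in\mathcal W$, and to $\sum_{\omega\notin\mathcal W}\|V_t(\omega)\|$. This bounds the limit superior in (a) by $2\,\mathbb E\sum_{\omega\notin\mathcal W}\|V_0(\omega)\|$, which tends to zero as $\mathcal W$ increases. For (b), apply the ergodic theorem to $\sum_\omega\|V_t(\omega)\|$. ∎

### 3.2 Convergence of the Iterates

The next two lemmas are proved in Appendix A. The first is a quantitative form of the definiteness argument of Sutton, Mahmood, and White (2016). The second is a uniform version of a classical type of result on linear recursions (Walk and Zsidó, 1989; Kouritzin, 1996).

**Lemma 3.2.** In a $\gamma$-problem, for all $\pi$ and $\theta$,

$$\theta^\top C_\pi\theta\le-\tfrac12\sum_sd(s)i(s)\big(\phi(s)^\top\theta\big)^2 .$$

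**Lemma 3.3.** Suppose $(C_\pi,b_\pi)$ is bounded on $\Pi$, and $\theta^\top C_\pi\theta\le-c|\theta|^2$ for a common $c>0$. On every sample path satisfying (a) and (b) of Proposition 3.1, both $\theta_t^\pi$ and $\hat\theta^\pi_t$ converge to $\theta_\pi^*$ uniformly on $\Pi$.

**Proof of Theorems 2.1(i) and 2.2(i).** Lemma 3.1 gives $\mathbb E[\bar\ell(\omega_{0,k})]\le\gamma^kZ_{k+1}(\Pi)$. So (3.2) holds for a subcritical class. Apply Proposition 3.1 and Lemmas 3.2–3.3. For a countable union of such classes, intersect the corresponding events of probability one. ∎

**Proof of Theorem 2.4.** Fix $\pi_0\in\Pi_0$. The matrix $P_{\pi_0}\Gamma$ is substochastic and does not have eigenvalue $1$, so its spectral radius is below $1$. Let

$$U=\{\pi\in\Pi_0:\ \pi(a\mid s)<\pi_0(a\mid s)+\delta\ \text{ for all }s,a\},\qquad \bar P(s,s')=\sum_a\big(\pi_0(a\mid s)+\delta\big)p(s'\mid s,a).$$

For the class $U$,

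$$\mathbb E[\bar\ell(\omega_{0,k})]\le(1+\delta|\mathcal A|)\,d^\top(\bar P\Gamma)^k\mathbf 1 .$$

For small $\delta$, the spectral radius of $\bar P\Gamma$ is below $1$, so (3.2) holds.

By Yu (2015, Proposition C.2), $C_{\pi_0}$ is negative definite whenever it is nonsingular. The formula for $C_\pi$ in Appendix A is continuous in $\pi$. After decreasing $\delta$, we may therefore apply Lemma 3.3 to $U$. Countably many such neighborhoods cover $\Pi_0$, and finitely many cover any compact subset. ∎

## 4. Divergence Analysis

Suppose $\gamma(\cdot)\equiv\gamma$, $\phi\equiv i\equiv1$ and $e_0=F_0=1$. Then $e_t=F_t$ for every choice of $\lambda(\cdot)$. With $w_t=\rho_tF_t$ and $W_t=\sum_{j<t}w_j$, the algorithms become

$$\theta_{t+1}=\theta_t+\alpha_tw_t\big(R_t-(1-\gamma)\theta_t\big),\qquad\hat\theta_t=\frac{\sum_{j<t}w_jR_j}{(1-\gamma)W_t}. \tag{4.1}$$

We build an MDP in which, for a policy chosen in hindsight, one excursion outweighs the whole preceding trajectory.

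### 4.1 Construction of the MDP

**Lemma 4.1.** Let $\gamma\sigma(U)\ge\beta$, $k\ge1$ and $\epsilon\in(0,1/2]$. There are a tree $z$ of depth $k$, action probabilities $\mu(a\mid h)\ge\epsilon/|\mathcal A|$ at its nodes $h$, and a set $G\subset\mathcal A^k$ with the following properties. The induced law $\mu$ on paths satisfies $\mu(G)\ge(1-\epsilon)^k/2$. For each $\mathbf a\in G$, some $\pi_{\mathbf a}\in U$ satisfies

$$\gamma^k\,P^z_{\pi_{\mathbf a}}(\mathbf a)/\mu(\mathbf a)\ge\beta^k/8 .$$

*Proof.* Since $Z_k(U)\ge\sigma(U)^k$, we can choose $z$ with

$$Z:=\sum_{\mathbf a}\sup_{\pi\in U}P^z_\pi(\mathbf a)\ge\sigma(U)^k/2.$$

Let $\nu(\mathbf a)=\sup_{\pi\in U}P_\pi^z(\mathbf a)/Z$. Let $\nu(a\mid h)$ be its conditional probabilities, taken uniform where they are undefined. Put

$$\mu(a\mid h)=(1-\epsilon)\nu(a\mid h)+\epsilon/|\mathcal A|,\qquad G=\{\mathbf a:\nu(\mathbf a)\ge\mu(\mathbf a)/2\}.$$

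Then $\nu(G)\ge1/2$ and $\mu\ge(1-\epsilon)^k\nu$, which gives the first property. For $\mathbf a\in G$, choose $\pi_{\mathbf a}$ with $P^z_{\pi_{\mathbf a}}(\mathbf a)\ge Z\nu(\mathbf a)/2\ge Z\mu(\mathbf a)/4$. ∎

Let $U_1,U_2,\dots$ be classes with $\gamma\sigma(U_j)\ge\beta\ge1$. The construction has two versions.

- **Version A** ($\beta=1$). The depths are $k=2^4,2^5,\dots$, and $\epsilon_k=1/k$.
- **Version B** ($\beta>1$). The depths are all integers $k\ge16$. We take $\epsilon_k=\epsilon\in(0,1/2]$ with $(1-\epsilon)^2\beta>1$, and we fix $\chi$ with $(1-\epsilon)^{-2}<\chi<\beta$.

For each $j$ and each depth $k$, take the objects of Lemma 4.1 for $(U_j,k,\epsilon_k)$. The states are an initial state $o$ and the tuples $(j,k,\xi,h)$, where $\xi=\pm1$ and $h$ is an action string of length less than $k$.

At $o$, the observation is arbitrary, the behavior is uniform, and the action has no effect. The chain stays at $o$ with probability $1/2$. Otherwise it moves to $(j,k,\xi,\emptyset)$ with probability proportional to $2^{-j}k^{-7/6}$.

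At $(j,k,\xi,h)$, the observation is $z(h)$ and the behavior is $\mu(\cdot\mid h)$. After action $a$, the chain moves to $(j,k,\xi,ha)$ with probability $1-\epsilon_k$, and to $o$ otherwise. After the $k$th action it returns to $o$ surely.

In Version A, the reward is $0$ at $o$ and $\xi$ at $(j,k,\xi,h)$. The mean return time to $o$ is finite because $\sum_kk^{-1/6}$ converges over powers of two. Symmetry in $\xi$ gives $b_\pi=0$, so the problem is scalar.

In Version B, the rewards are independent fair signs. Every state leads to $o$ in one step with probability at least $\epsilon$, so the problem is regular.

### 4.2 Excursions with Large Weight

Fix $(j,k,\xi)$. Call an excursion from $o$ *successful* if it enters this tree, takes all $k$ actions there, and these actions form a path in $G$. Let the first successful excursion enter the tree at time $T$, follow the path $\mathbf a$, and return to $o$ at time $T'=T+k$.

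In the next proposition, all weights refer to the random policy $\pi_{\mathbf a}\in U_j$.

**Proposition 4.1.** Almost surely, for every $j,\xi$ and all sufficiently large depths $k$,

$$\text{Version A:}\qquad T'+W_T\le k^{5/4},\qquad W_{T'}-W_T\ge k^{4/3}/2;$$

$$\text{Version B:}\qquad T'+W_T\le\chi^k,\qquad w_{T'-1}\ge\beta^k/8 .$$

*Proof.* The proof has two steps.

**(i) The weight before the excursion.** The excursions are i.i.d. with finite mean length. Each is successful with probability at least $c_jk^{-7/6}(1-\epsilon_k)^{2k}$, where $c_j>0$. Wald's identity gives

$$\mathbb E[T']\le L_jk^{7/6}(1-\epsilon_k)^{-2k}.$$

For a fixed policy $\pi$, we have $\mathbb E[w_t\mid\mathcal F_t]=F_t$ and $F_{t+1}=\gamma w_t+1$. For the bounded stopping time $N=\min\{T',m\}$, it follows that

$$\mathbb E[W_N^\pi]=\mathbb E\sum_{t<N}F_t\le\mathbb E[N]+\gamma\,\mathbb E[W_N^\pi].$$

All these expectations are finite. Letting $m\to\infty$ gives $\mathbb E[W^\pi_T]\le\mathbb E[W^\pi_{T'}]\le\mathbb E[T']/(1-\gamma)$.

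The first successful excursion is independent of the earlier ones, and its path $\mathbf a$ is independent of the action it takes at $o$. Thus $\mathbf a$ is independent of the history before time $T$. The same bound therefore holds for $\mathbb E[W_T^{\pi_{\mathbf a}}]$.

In Version A we have $(1-1/k)^{-2k}\le16$. By Markov's inequality, the probability that $T'+W_T>k^{5/4}$ is $O(k^{-1/12})$, which is summable over powers of two. In Version B, the probability that $T'+W_T>\chi^k$ decays geometrically. The Borel–Cantelli lemma gives the two upper bounds.

**(ii) The weight of the excursion.** Put $p_m=\prod_{l<m}(\gamma\rho_{T+l})$ for $0\le m\le k$. By Lemma 4.1, $p_k\ge\beta^k/8$, so every $p_m$ is positive. Expanding the trace gives

$$w_{T+m-1}\ge\sum_{l<m}p_m/p_l .$$

Hence $w_{T'-1}\ge p_k\ge\beta^k/8$, and

$$W_{T'}-W_T\ge Y:=\sum_{0\le l<m\le k}p_m/p_l .$$

For $0<l<m<k$, the arithmetic–geometric mean inequality gives

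$$\frac{p_l}{p_0}+k\,\frac{p_m}{p_l}+\frac{p_k}{p_m}\ge3(kp_k)^{1/3}\ge\tfrac32k^{1/3}.$$

Sum this over the $(k-1)(k-2)/2$ pairs $(l,m)$. Each term of $Y$ receives total coefficient at most $k$. Thus $kY\ge\frac34k^{1/3}(k-1)(k-2)$, and $Y\ge k^{4/3}/2$ for $k\ge16$. ∎

Different depths correspond to different excursions, so $T\to\infty$ as $k\to\infty$. We also need a fact about stepsizes:

$$\limsup_{m\to\infty}\,b^m\alpha_{\lceil a^m\rceil}=\infty\qquad\text{whenever }b>a>1. \tag{4.2}$$

Otherwise, monotonicity would give $\alpha_t=O(t^{-\log b/\log a})$, contrary to $\sum_t\alpha_t=\infty$.

### 4.3 Proofs of the Divergence Theorems

Consider Version A, and apply (4.2) with $a=2^{5/4}$ and $b=2^{4/3}$. By Proposition 4.1, the following holds a.s. For every $j,\xi$ and $M\ge1$, there are arbitrarily late intervals $[T,T')$ with constant reward $\xi$ on which some $\pi\in U_j$ satisfies

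$$W_{T'}-W_T>MW_T,\qquad\sum_{T\le t<T'}\alpha_tw_t>M. \tag{4.3}$$

For any policy satisfying (4.3), equation (4.1) gives

$$\xi(1-\gamma)\hat\theta_{T'}\ge\frac{M-1}{M+1}. \tag{4.4}$$

For ETD(λ), put $D_t=1-\xi(1-\gamma)\theta_t$. On the interval, $D_{t+1}=(1-(1-\gamma)\alpha_tw_t)D_t$. Either some $D_t$ with $T\le t\le T'$ is nonpositive, or all the factors lie in $(0,1]$. In both cases,

$$\min_{T\le t\le T'}D_t\le|D_T|\,e^{-(1-\gamma)M}. \tag{4.5}$$

**Proof of Theorem 2.1(ii).** Use Version A with every $U_j=\Pi$. Inequality (4.4) rules out uniform convergence of $\hat\theta_t$ to $0$. Uniform convergence of $\theta_t$ to $0$ would make $D_t\to1$ uniformly, which contradicts (4.5) for large $M$. ∎

**Proof of Theorem 2.2(ii).** We first extract $K$ by an argument familiar from the theory of packing dimension (Falconer, 2003).

Take a countable base for the topology. Let $O$ be the union of those basic sets whose intersection with $\Pi$ is a countable union of subcritical classes. Then $\Pi\cap O$ is itself such a union. Hence $K=\Pi\setminus O$ is nonempty and compact.

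Suppose a basic set $U$ meets $K$ and $U\cap K$ is subcritical. Since $U\cap\Pi\subset(U\cap K)\cup(O\cap\Pi)$, we would have $U\subset O$, a contradiction. So every nonempty relatively open subset of $K$ has $\gamma\sigma\ge1$. In particular, $K$ has no isolated points.

Use Version A, with $U_1,U_2,\dots$ a base of nonempty relatively open subsets of $K$. Fix a sample path on which the assertion containing (4.3) holds. For each $\xi$ and all integers $M,m\ge1$, consider the policies in $K$ that satisfy (4.3) on some interval of reward $\xi$ after time $m$. This set is open, because each $w_t^\pi$ is continuous in $\pi$. It is dense, because it meets every $U_j$.

By Baire's theorem, the intersection of these sets is a dense $G_\delta$ in $K$. Let $\pi$ belong to it. By (4.4), $\hat\theta_t^\pi$ has both $1/(1-\gamma)$ and $-1/(1-\gamma)$ as limit points. By (4.5), either $\theta_t^\pi$ is unbounded, or

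$$\limsup_t\theta^\pi_t\ge\frac1{1-\gamma}\qquad\text{and}\qquad\liminf_t\theta^\pi_t\le-\frac1{1-\gamma}.$$

Both sequences diverge. ∎

**Proof of Theorem 2.3.** Use Version B. In part (i), take every $U_j=\Pi$. In part (ii), let the $U_j$ form a base of $K$. Fix $j$, and condition on all states and actions. The rewards remain independent fair signs.

By Proposition 4.1 and (4.2), there are increasing times $t$ and policies $\pi\in U_j$ along which $\alpha_tw_t^\pi\to\infty$. These times and policies do not depend on the rewards. Given the earlier rewards, the event $R_t\theta_t^\pi\le0$ has probability at least $1/2$. On this event, $|\theta_{t+1}^\pi-\theta_t^\pi|\ge\alpha_tw^\pi_t$. By the conditional Borel–Cantelli lemma, it occurs infinitely often. Thus a.s.

$$\limsup_t\sup_{\pi\in U_j}|\theta_t^\pi|=\infty.$$

For ELSTD(λ), let $r=(\beta/\chi)^{1/2}>1$. For large $k$, we have $W_{T'}\ge\beta^k/8>r^k\chi^k\ge r^kW_T$. So some $t\in[T,T')$ has $W_{t+1}>rW_t$, that is, $w_t>(1-1/r)W_{t+1}$. With conditional probability at least $1/2$, we have $R_t\sum_{l<t}w_lR_l\ge0$. In that case $|\hat\theta_{t+1}|>1-1/r$. Again this occurs infinitely often.

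These two facts prove (i). For (ii), they show that for every integer $m$ the open sets

$$\{\pi\in K:\sup_t|\theta_t^\pi|>m\},\qquad\{\pi\in K:\ W_t^\pi>0\text{ and }|\hat\theta_t^\pi|>1-1/r\text{ for some }t>m\}$$

are a.s. dense in $K$. Apply Baire's theorem. ∎

**Proof of Corollary 2.1.** Let $m$ be as in the statement. Shattered trees give $Z_k\ge m^k$.

For the converse we use a Sauer-type recursion, as in Moran et al. (2023). Let $f(k,D)$ be the supremum of $Z_k$ over deterministic classes that shatter no $(m+1)$-ary tree deeper than $D$. Put $f(k,-1)=0$.

Split such a class according to its action at the root observation. At most $m$ of the nonempty parts can shatter an $(m+1)$-ary tree of depth $D$, since otherwise the class would shatter one of depth $D+1$. Hence

$$f(k,D)\le m\,f(k-1,D)+|\mathcal A|\,f(k-1,D-1).$$

Induction gives $f(k,D)\le m^k(1+|\mathcal A|k)^D$, so $\sigma(\Pi)=m$. For $\gamma\ge1/2$, subcriticality therefore means $\sigma=1$, and (i) follows from Theorem 2.1.

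An uncountable deterministic class splits, at some observation, into at least two uncountable parts. Otherwise all but countably many of its members would coincide, because $\mathcal X$ is countable. Repeating the split shows that the class shatters binary trees of every depth. Thus subcritical classes are countable when $\gamma\ge1/2$, and (ii) follows from Theorem 2.2. ∎

## Appendix A. Proof Details for Section 3

### A.1 Proof of Lemma 3.2

Put $P=P_\pi\Gamma$, $\Lambda=\operatorname{diag}(\lambda(s))$ and $v(s)=\phi(s)^\top\theta$. For the stationary traces, define row vectors

$$f(s)=\mathbb E[F_0;S_0=s],\qquad m(s)=\mathbb E[M_0;S_0=s],\qquad q(s)=\mathbb E[\theta^\top e_0;S_0=s],$$

and let $d_i(s)=d(s)i(s)$. These vectors are absolutely summable, and $\|P\|_\infty\le\gamma$. Taking expectations in the trace recursions gives

$$f=d_i+fP,\qquad m=f(I-P\Lambda),\qquad q=qP\Lambda+mv,$$

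where $mv$ is the entrywise product.

Let $Q=(I-P\Lambda)^{-1}P(I-\Lambda)$, so that $I-Q=(I-P\Lambda)^{-1}(I-P)$. Then $Q\ge0$, $Q\mathbf 1\le\mathbf 1$, and $m(I-Q)=d_i$. Also

$$C_\pi=-\Phi^\top\operatorname{diag}(m)(I-Q)\Phi,$$

where $\Phi$ has rows $\phi(s)^\top$. In the finite case these identities hold whenever $P$ has spectral radius below $1$.

Using $2v(s)v(s')\le v(s)^2+v(s')^2$, we obtain

$$\theta^\top C_\pi\theta=-\sum_sm(s)v(s)^2+\sum_{s,s'}m(s)Q(s,s')v(s)v(s')\le-\tfrac12\sum_s(m-mQ)(s)\,v(s)^2 .$$

Since $m-mQ=d_i$, this is the claim. ∎

### A.2 Proof of Lemma 3.3

Since $\|C_\pi^{-1}\|\le1/c$, the assertion for $\hat\theta_t$ follows from (a), and $\theta^*_\pi$ is bounded on $\Pi$.

Put $\Delta_t=\theta_t-\theta^*_\pi$ and $\eta_t=H_t\theta^*_\pi+g_t$. Then

$$\Delta_{t+1}=(I+\alpha_tH_t)\Delta_t+\alpha_t\eta_t .$$

We have $|\eta_t|\le LB_t$, and the averages of $\eta_t$ tend to zero uniformly in $\pi$.

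Suppose a sequence $\{\delta_t\}$ satisfies $|\sum_{l<t}\delta_l|\le\varepsilon t$ for all $t\ge a$, and $\{\alpha_t\}$ is nonincreasing from time $a$ on. Summation by parts gives

$$\Big|\sum_{t=a}^{b-1}\alpha_t\delta_t\Big|\le\varepsilon\Big(2a\alpha_a+\sum_{t=a}^{b-1}\alpha_t\Big). \tag{A.1}$$

Fix $\tau\in(0,1]$. Divide time into blocks $[t_j,t_{j+1})$ whose stepsize sums tend to $\tau$. Since $t\alpha_t$ is bounded, (A.1) shows that the sums over block $j$ satisfy, uniformly in $\pi$,

$$\sum\alpha_tH_t=\tau C_\pi+o(1),\qquad\sum\alpha_t\eta_t=o(1),\qquad\zeta_j:=\sum\alpha_tB_t\le L\tau+o(1).$$

Expanding the product over the block gives

$$\Delta_{t_{j+1}}=\Big(I+\sum\alpha_tH_t+E_j\Big)\Delta_{t_j}+\sum\alpha_t\eta_t+E'_j,$$

where $\|E_j\|\le e^{\zeta_j}-1-\zeta_j$ and $|E_j'|\le L\zeta_j(e^{\zeta_j}-1)$. Also $\|I+\tau C_\pi\|\le1-c\tau+L\tau^2$. Hence, with $L$ independent of $\tau$ and $\pi$,

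$$|\Delta_{t_{j+1}}|\le\big(1-c\tau+L\tau^2+o(1)\big)|\Delta_{t_j}|+L\tau^2+o(1).$$

By (b), $\sup_\pi|\Delta_t|$ is finite for each $t$. For small $\tau$, it follows that $\limsup_j\sup_\pi|\Delta_{t_j}|\le2L\tau/c$. Inside block $j$ we have $|\Delta_t|\le e^{\zeta_j}(|\Delta_{t_j}|+L\zeta_j)$. Letting $\tau\downarrow0$ completes the proof. ∎

## Appendix B. Proof of Theorem 2.5

### B.1 The Upper Bound

Fix $\delta$ with $\max\{0,\log_2(2\gamma)\}<\delta<1$, so that $\gamma2^{1-\delta}<1$. Put $\rho^u_{t,k}=\rho^{\pi_u}_{t-k}\cdots\rho^{\pi_u}_t$.

The lag-$k$ term of (3.1) has norm at most $L\gamma^k\rho^u_{t,k}$. For each fixed $k$, the proof of Proposition 3.1 shows that the averages of this term and of $\rho^u_{t,k}$ converge to their stationary means, a.s. for all $u$. Lemma 3.3 therefore applies to the singleton $\{\pi_u\}$, with $B_t=L\sum_{k\le t}\gamma^k\rho^u_{t,k}$, provided that

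$$\lim_{J\to\infty}\limsup_{m\to\infty}\ 2^{-m}\sum_{t<2^m}\sum_{J<k\le t}\gamma^k\rho^u_{t,k}=0. \tag{B.1}$$

Dyadic times suffice here because the terms are nonnegative. We show that a.s. (B.1) holds outside a set of zero $\delta$-dimensional Hausdorff measure $\mathcal H^\delta$.

Let $\eta=\inf\pi^o$ and $k_m=\lfloor m/(5\log_2(1/\eta))\rfloor$. We treat the lags above and below $k_m$ separately.

**Long lags.** As a function of $u$, $\rho^u_{t,k}$ equals $c\,\mathbf 1_I(u)$. Here $c$ is the reciprocal of the product of the behavior probabilities, and $I$ is the possibly empty interval of thresholds that agree with the $k+1$ actions.

On any tree, the $2^{k+1}$ paths give disjoint intervals in $[0,1]$. By concavity, the $\delta$th powers of their lengths sum to at most $2^{(k+1)(1-\delta)}$. Lemma 3.1 then gives $\mathbb E[c|I|^\delta]\le2^{(k+1)(1-\delta)}$. Consequently the function

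$$f(u)=\sum_m2^{-m}\sum_{t<2^m}\sum_{k_m<k\le t}\gamma^k\rho^u_{t,k}$$

has the form $\sum_nc_n\mathbf 1_{I_n}(u)$, with

$$\mathbb E\sum_nc_n|I_n|^\delta\le L\sum_m(\gamma2^{1-\delta})^{k_m}<\infty.$$

Frostman's lemma (Mattila, 1995, Theorem 8.8) states that a Borel set of positive $\mathcal H^\delta$-measure carries a nonzero measure $\varpi$ with $\varpi(I)\le|I|^\delta$ for all intervals $I$. On almost every sample path, every such measure satisfies $\int f\,d\varpi\le\sum_nc_n|I_n|^\delta<\infty$. Hence $\mathcal H^\delta(\{f=\infty\})=0$. Outside this set, the contribution of the lags $k>k_m$ to (B.1) tends to zero.

**Short lags.** Put $T=2^m$. For large $m$ and $k\le k_m$, we have $0\le\rho^u_{t,k}\le T^{1/4}$. For fixed $u$, we also have $\mathbb E[\rho^u_{t,k}\mid\mathcal F_{t-k}]=1$.

Split the times into residue classes modulo $k+1$. Within each class, the variables $\rho^u_{t,k}-1$ are martingale differences, and there are at most $2T/(k+1)$ of them. The Azuma–Hoeffding inequality gives

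$$\mathbf P\Big(\sum_{k\le t<T}\rho^u_{t,k}>2T\Big)\le(k+1)\exp\big(-T^{1/2}/(k+1)\big).$$

Choose an integer $q>1/\delta$. Take a union bound over $k\le k_m$ and over the multiples $u$ of $2^{-qm}$ in $[0,1]$. By the Borel–Cantelli lemma, a.s. all these sums are at most $2T$ for large $m$.

The same bound holds for every $u$ at distance more than $2^{-qm}$ from all the observations $x(S_t)$, $t<T$. Indeed, such a $u$ chooses the same actions at these observations as a neighboring grid point.

The remaining thresholds are covered by $2^m$ intervals of length $2^{1-qm}$. Since $\sum_m2^m2^{\delta(1-qm)}<\infty$, the thresholds covered for infinitely many $m$ form an $\mathcal H^\delta$-null set. For every other $u$, the lags $J<k\le k_m$ contribute at most $2\sum_{k>J}\gamma^k$ to the limit superior in (B.1).

This proves (B.1) outside an $\mathcal H^\delta$-null set. Letting $\delta$ decrease along a sequence proves part (i). ∎

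### B.2 The Lower Bound

Let the states be the dyadic subintervals of $[0,1]$, with initial state $[0,1]$. The observation is the midpoint. The behavior is uniform, and the rewards are independent fair signs.

Action $0$ selects the left half of the current interval, and action $1$ selects the right half. After the $k$th action of an excursion, the chain moves to the selected half with probability $k^2/(k+1)^2$. Otherwise it returns to $[0,1]$. An excursion thus contains at least $k$ actions with probability $k^{-2}$, so the chain is positive recurrent.

The first $k$ actions of such an excursion select a uniformly distributed dyadic interval $I$ of length $2^{-k}$. For $u$ in the interior of $I$, all $k$ importance ratios equal $2$. At the time of the $k$th action, therefore, $w_t\ge(2\gamma)^k$.

Fix $0<\delta<\log_2(2\gamma)$. Group the excursions into consecutive blocks, with $N_k=\lceil k^22^{\delta k}\rceil$ excursions in block $k$. By the strong law of large numbers, block $k$ a.s. ends by time $O(N_k)$.

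For each excursion in block $k$ with at least $k$ actions, take the closed ball concentric with $I$ of radius $r_k=2^{-k-2}$. For every $u$ in this ball, there is a time $t$ in the block with

$$\alpha_tw_t\ge c\,(2\gamma)^k/N_k ,$$

where $c>0$ depends only on the sample path. The right side tends to infinity. By (4.1), the convergence $\theta_t\to0$ would force $\alpha_tw_t\to0$. So every $u$ that lies in infinitely many of these balls belongs to $\mathcal E$.

Now enlarge each radius from $r_k$ to $r_k^\delta$. For a fixed $u\in[0,1]$ and large $k$, an excursion in block $k$ produces an enlarged ball containing $u$ with probability at least $c'k^{-2}2^{-\delta k}$, where $c'>0$. Each late block therefore covers $u$ with probability bounded away from zero, and the blocks are independent. By the Borel–Cantelli lemma and Fubini's theorem, a.s. Lebesgue-almost every $u\in[0,1]$ lies in infinitely many enlarged balls.

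We use the mass transference principle (Beresnevich and Velani, 2006, Theorem 2) in the following form. Let $r_n\to0$ and $0<\delta<1$. If $\limsup_nB(x_n,r_n^\delta)$ has full Lebesgue measure in $\mathbb R$, then $\limsup_nB(x_n,r_n)$ has infinite $\mathcal H^\delta$-measure in every interval.

Apply this to our balls, together with the translates of the balls of block $k$ by the integers in $[-k,k]$. The nonzero translates do not meet $[0,1]$, so $\dim_H\mathcal E\ge\delta$ a.s. Letting $\delta\uparrow\log_2(2\gamma)$ along a sequence and using part (i) proves part (ii). ∎
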